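# Shape-Constrained Penalized Splines with Many Knots: Limit Distributions and a Sharp Threshold for Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Sickles (2013) estimate an increasing and concave regression function through an integral transformation of a penalized spline. They derive a normal approximation for a fixed, correctly specified spline basis. We obtain the pointwise limit distribution when the basis grows and the true function need not belong to the model. We study the global minimizer of their criterion with one regressor, the quadratic transformation and $K$ equal knot intervals, at an interior point near which the true function has positive slope and continuous negative curvature. The number $K$ may grow at any rate that is at least polynomial in the sample size $n$ and makes the approximation bias negligible. The estimator is then asymptotically normal if and only if $K^5/n\to0$. If $K^5/n\to\infty$, it has the $n^{2/5}$ limit of the concave least squares estimator. In between, it converges to a new non-Gaussian law, defined by the unique solution of a nonconvex variational problem. All three limits are centered at the true function. The smoothing parameter may be fixed, vanishing or data-driven, provided it stays below a certain positive constant, and it does not enter the limit.

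**Keywords:** concavity, monotonicity, penalized splines, nonstandard asymptotics, invelope process

**JEL Classification numbers:** C13, C14

## 1 Introduction

Production and utility functions are usually taken to be increasing and concave, while their functional form is unknown. The quantities that an empirical study reports, such as a fitted output or a marginal product, refer to a given input level. Inference on them requires a sampling distribution at a point, centered at the true function.

Building on Ramsay (1998), Wu and Sickles (2013) impose both restrictions by modeling the relative curvature $-f''/f'$ as a nonnegative transformation of a spline. Their large sample theory is parametric: the number of knots is fixed, the true function lies in the spline model, and the parameter space is compact. Their Theorem 2 gives a normal limit around a penalized pseudo-true function when the smoothing parameter $\lambda$ is fixed. Their Theorem 3 moves the center to the truth when $\lambda=o(n^{-1/2})$.

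For a nonparametric truth there are two separate bodies of theory. Regression splines with a growing basis have normal limits (Zhou, Shen and Wolfe, 1998). The concave least squares estimator, which uses no basis, has a non-normal limit at rate $n^{2/5}$ (Groeneboom, Jongbloed and Wellner, 2001a,b; Ghosal and Sen, 2017). Neither theory applies to the transformation estimator, which minimizes over a nonconvex set of growing dimension.

We give a limit theory for this estimator that spans both. We work with one regressor, equally spaced knots and the quadratic transformation, at an interior point of positive slope and negative curvature. The number of knots must grow at least polynomially, and fast enough to remove the approximation bias. Under these conditions we show the following.

1. The estimator and its derivative have a joint limit along every sequence on which $K^5/n$ converges in $[0,\infty]$ and the position of the point within its knot interval converges.
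2. The fitted value is asymptotically normal exactly when $K^5/n\to0$.
3. Its error is $O_p(\min\{\sqrt{K/n},\,n^{-2/5}\})$, however many knots are used.
4. The penalty causes no first-order bias, even for a fixed $\lambda$, as long as $\lambda$ is below a positive constant.

No compactness is imposed, and the errors need only uniformly integrable conditional second moments.

The closest precedents concern monotonicity. Zhang, Kim and Woodroofe (2001) and Tang, Banerjee and Kosorok (2012) found a normal, an intermediate and a Chernoff limit for isotonic estimators on a grid, with the transition at $n^{1/3}$ grid points. Their arguments use the representation by convex minorants or concave majorants, which has no counterpart here. We know of no earlier limit distribution for the transformation estimator with a growing basis. Nor do we know of a result that locates the corresponding transition for a spline under a curvature constraint.

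Section 2 defines the estimator. Section 3 states the results, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Model and Estimator

Curvature restrictions are most often imposed on splines through linear inequalities on the coefficients. Meyer (2008) develops this approach and emphasizes that the fits are insensitive to the choice of knots. Shen and Wang (2012) study its penalized version, and Wang and Shen (2013) obtain optimal uniform rates. The transformation approach instead leaves the spline coefficients unrestricted.

We observe an iid sample from
$$Y_i=f_0(X_i)+e_i,\qquad X_i\in[0,1],\quad i=1,\dots,n.$$
Fix a degree $p\ge1$, and let $S_K$ be the splines of degree $p$ on $[0,1]$ with simple knots at $1/K,\dots,(K-1)/K$. For $h\in S_K$, $\beta_0\in\mathbb R$ and $\beta_1\ge0$, put
$$f(x)=\beta_0+\beta_1\int_0^x\exp\Big(-\int_0^sh^2(t)\,dt\Big)ds. \tag{1}$$
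This is the model of Wu and Sickles with the quadratic transformation that they favor. The estimator $\hat f$ is any measurable global minimizer of
$$Q_\lambda=\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}^2+\lambda D,\qquad D=\int_0^1h^2, \tag{2}$$
where $\lambda=\hat\lambda_n>0$ may depend on the data. A minimizer exists once there are two distinct design points, because $D$ is coercive in $h$ and the criterion is continuous after $\beta$ is profiled out.

When $\beta_1>0$,
$$f''=-h^2f',\qquad D=\log f'(0)-\log f'(1). \tag{3}$$
Thus the penalty depends only on the two end slopes, and changing $f$ inside an interior interval leaves it unchanged. In this respect it resembles the boundary penalty of Woodroofe and Sun (1993) for monotone densities.

## 3 Large Sample Properties and Inferences

For linear penalized splines, the penalty acts as a bandwidth once the knots are numerous (Li and Ruppert, 2008; Claeskens, Krivobokova and Opsomer, 2009). Huang and Su (2021) extend the resulting rates to concave criteria over linear spaces. By (3), the penalty in (2) cannot play that role. Local smoothing comes from the knots and from concavity itself.

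Fix $x_0\in(0,1)$, and let $K=K_n$ be deterministic.

**Assumption 1.** $X$ has a density $\rho$, and $\mathbb E(e\mid X)=0$. The function $\sigma^2(x)=\mathbb E(e^2\mid X=x)$ is bounded, and $\sup_x\mathbb E(e^21\{|e|>y\}\mid X=x)\to0$ as $y\to\infty$. Both $\rho$ and $\sigma^2$ are continuous and positive at $x_0$.

**Assumption 2.** $f_0$ is continuous, nondecreasing and concave on $[0,1]$. On a closed interval $I_0$ with $x_0$ in its interior, it is twice continuously differentiable with $f_0'>0>f_0''$.

On $I_0$ put $h_0=(-f_0''/f_0')^{1/2}$, and let $\varepsilon_K=\min_{h\in S_K}\sup_{I_0}|h-h_0|$.

**Assumption 3.** $K\ge n^\alpha$ for some $\alpha>0$ and all large $n$, and $nK^{-5}\varepsilon_K^2\to0$.

**Remark 1.** Since $\varepsilon_K\to0$, Assumption 3 is automatic when $K/n^{1/5}$ is bounded away from zero. If $f_0\in C^s(I_0)$ for an integer $2\le s\le p+2$, then $\varepsilon_K=o(K^{2-s})$, and it suffices that $K/n^{1/(2s+1)}$ be bounded away from zero. There is no upper limit on $K$. Assumption 2 allows functions such as $\sqrt x$, for which the penalty in (3) is infinite.

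Write $\rho_0=\rho(x_0)$, $\sigma_0=\sigma(x_0)$ and $\kappa=-f_0''(x_0)$. Define
$$b_n=\Big(\frac{\sigma_0^2}{n\rho_0\kappa^2}\Big)^{1/5},\qquad m_n=Kb_n,\qquad \ell_n=\max(1/K,\,b_n),\qquad a_n=\frac{\sigma_0}{\sqrt{n\rho_0\ell_n}}.$$
Here $b_n$ is the length over which concavity alone smooths the data, and $m_n$ counts the knots in that length. Let $x_n=\lfloor Kx_0\rfloor/K$ and $\theta_n=K(x_0-x_n)$.

We first describe the limits. For $m\in[0,\infty]$ set $\gamma=\max(1,m^{-5/2})$ and $\mu=\min(1,1/m)$. Define a class $\mathcal U_m$ of functions on $\mathbb R$ as follows.

- $\mathcal U_0$ consists of the splines of degree $p+2$ with simple knots at the integers.
- For $0<m<\infty$, $\mathcal U_m$ consists of the $u$ with $u''=\gamma(1-q^2)$, where $q$ is a spline of degree $p$ with simple knots at $\mu\mathbb Z$.
- $\mathcal U_\infty$ consists of the $u$ for which $u(t)-t^2/2$ is concave.

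For a continuous path $W$ and a bounded interval $J$, let
$$\mathcal E_J(u)=\int_Ju^2\,dt-2\int_Ju\,dW,$$
with the second integral defined by integration by parts. Call $u\in\mathcal U_m$ a *ground state* for $W$ if
$$\liminf_{r\to\infty}r^{-5}\int_{-r}^ru^2=0$$
and $\mathcal E_J(u)\le\mathcal E_J(v)$ whenever $v\in\mathcal U_m$ equals $u$ outside a bounded interval $J$.

We use one result on convex estimation, Theorem 2.1 of Groeneboom, Jongbloed and Wellner (2001a). Let $W$ be a standard two-sided Brownian motion and $Z(t)=t^4+\int_0^tW$. There is an almost surely unique random continuous function $H$, the *invelope* of $Z$, such that $H\ge Z$, $H''$ is convex, $H'''(0)$ exists almost surely, and $\int(H-Z)\,dH'''=0$.

Finally, let $\Phi$ be the cardinal B-spline of degree $p+2$ and $\Gamma_{jk}=\int\Phi(t-j)\Phi(t-k)\,dt$ for $j,k\in\mathbb Z$. Put
$$V(\theta)=\sum_{j,k}\Phi(\theta-j)(\Gamma^{-1})_{jk}\Phi(\theta-k).$$

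**Theorem 1.** *Let $W$ be a standard two-sided Brownian motion. For every $m\in[0,\infty]$ there is almost surely exactly one ground state $U_m$ in $\mathcal U_m$. Moreover:*

*(a) $U_0$ is a centered Gaussian process with $\operatorname{Var}U_0(\theta)=V(\theta)>0$.*

*(b) $U_\infty$ has the law of the process $t^2/2-24^{-1/5}H''(24^{-2/5}t)$.*

*(c) If $m>0$, then for every $t$ the law of $U_m(t)$ has support $\mathbb R$, and*
$$P(|U_m(t)|>y)\le C\exp(-y^{5/2}/C),\qquad y>0,$$
*for a constant $C$. In particular, this law is not normal.*

The next theorem is the main result.

**Theorem 2.** *Under Assumptions 1–3 there is $\lambda_0>0$, depending only on the law of $(X,Y)$, $x_0$, $p$ and $\alpha$, with the following property. Suppose that $P(\hat\lambda_n\le\lambda_0)\to1$ and $m_n\to m\in[0,\infty]$. Then*
$$\frac{\hat f(x_n+\ell_nt)-f_0(x_n+\ell_nt)}{a_n}\ \xrightarrow{d}\ U_m(t)$$
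*as processes in $t$, in the topology of uniform convergence on compact sets. If also $\theta_n\to\theta$, then*
$$\Big(\frac{\hat f(x_0)-f_0(x_0)}{a_n},\ \frac{\ell_n\{\hat f'(x_0)-f_0'(x_0)\}}{a_n}\Big)\ \xrightarrow{d}\ \big(U_m(\mu\theta),\,U_m'(\mu\theta)\big).$$
*The same statements hold along subsequences.*

**Remark 2.** The theorem covers a fixed $\lambda\le\lambda_0$, any vanishing sequence, and any data-driven choice from $(0,\lambda_0]$, including cross validation over that range. In each case the center is $f_0$. Some upper bound is needed, because a very large $\lambda$ makes the fit nearly linear.

**Theorem 3.** *Let Assumptions 1–3 hold and $P(\hat\lambda_n\le\lambda_0)\to1$.*

*(a) The errors satisfy*
$$\hat f(x_0)-f_0(x_0)=O_p\big(\min\{\sqrt{K/n},\,n^{-2/5}\}\big),\qquad \hat f'(x_0)-f_0'(x_0)=O_p\big(\min\{\sqrt{K^3/n},\,n^{-1/5}\}\big).$$

*(b) If $K^5/n\to0$, then*
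$$\Big(\frac{n\rho_0}{K\sigma_0^2V(\theta_n)}\Big)^{1/2}\{\hat f(x_0)-f_0(x_0)\}\xrightarrow{d}\mathcal N(0,1).$$

*(c) If $K^5/n\not\to0$, there are no constants $c_n$ and $s_n>0$ such that $\{\hat f(x_0)-c_n\}/s_n\xrightarrow{d}\mathcal N(0,1)$.*

*(d) If $K^5/n\to\infty$, then*
$$n^{2/5}\{\hat f(x_0)-f_0(x_0)\}\xrightarrow{d}-\Big(\frac{\sigma_0^4\kappa}{24\rho_0^2}\Big)^{1/5}H''(0).$$

**Remark 3.** Given consistent estimators $\hat\sigma^2$ and $\hat\rho$ of $\sigma_0^2$ and $\rho_0$, consider the interval
$$\hat f(x_0)\pm1.96\,\{K\hat\sigma^2V(\theta_n)/(n\hat\rho)\}^{1/2}.$$
Its asymptotic coverage of $f_0(x_0)$ is 95% when $K^5/n\to0$. When $K^5/n\to\infty$, its length is of larger order than the estimation error, and its coverage tends to one.

**Remark 4.** The limit in (d) is that of the concave least squares estimator. It involves neither $K$, $p$ nor $\lambda$, which makes precise, for this estimator, the insensitivity to knots stressed by Meyer (2008). This regime is relevant in practice. In Experiment I of Wu and Sickles, $n=100$ and their knot rule gives $K=26$, so that $m_n\approx6.9$ at $x_0=1/2$.

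**Remark 5.** The proof rests on a construction that joins two members of the model (1) at small cost, and it borrows three general ideas. The decay estimate in Lemma 5 follows the comparison-and-iteration method of regularity theory (Giaquinta, 1983). Forcing minimizers together on long stretches of small noise goes back to E, Khanin, Mazel and Sinai (2000). Deducing uniqueness from monotonicity in one random coordinate is familiar from disordered systems (Aizenman and Wehr, 1990). The versions needed here are proved in full.

## 4 Concluding Remarks

Under Assumptions 1–3 and for a small enough penalty, the interior limit of the transformation estimator is governed by the number of knots in a window of width of order $n^{-1/5}$. The normal approximation is valid exactly when that number tends to zero.

Several questions remain. We have not treated bounded $K$, knots at sample quantiles, other transformations, boundary points or additive models. We have not determined the largest admissible $\lambda_0$. Our results concern global minimizers of (2), which an iterative algorithm need not find. Finally, inference in the intermediate regime would require tabulating $U_m$ and estimating $\kappa$.

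## Appendix

Write $\delta=1/K$ and $\ell=\ell_n$. A *cell* is an interval between adjacent knots, and a *block* is an interval made of whole cells.

Fix $r_0>0$ and $A$ so that $[x_0-4r_0,x_0+4r_0]\subset I_0$ and, on this interval, $\rho/\rho_0\in[1/2,2]$ and $f_0',h_0\in[3/A,A/3]$. Let $I$ be the union of the cells that meet $[x_0-2r_0,x_0+2r_0]$. Let $\mathcal G$ be the set of functions $f$ on $I$ such that $f''=-h^2f'$ for some $h\in S_K$ and $1/A\le f'\le A$.

Throughout, $n$ is large. Constants $C$ may change from line to line, and in Sections A.1 and A.2 they depend only on $A$, $p$ and $\kappa$.

We use standard facts about B-splines (de Boor, 2001). They are nonnegative, sum to one, and are each supported on $p+1$ cells. The coefficients of those that are nonzero on a given cell are bounded by $C$ times the supremum of the spline on that cell.

### A.1 Joining two members of the model

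Let $L_0=18(p+2)$.

**Lemma 1.** *Let $B=[x_-,x_+]\subset I$ be a block of at least $L_0$ cells, with length $\tau$ and middle third $B^\circ$. Let $\bar f''=-\bar h^2\bar f'$ on $B$, with $\bar h$ continuous and $\bar h,\bar f'\in[1/A,A]$. Suppose that a spline $h^\circ$ and numbers $y_\pm,y'_\pm$ satisfy*
$$\int_B|h^{\circ2}-\bar h^2|\le\eta\tau,\quad \sup_{B^\circ}|h^\circ-\bar h|\le\eta,\quad |y_\pm-\bar f(x_\pm)|\le\eta\tau^2,\quad |y'_\pm-\bar f'(x_\pm)|\le\eta\tau .$$
*There is $\eta_0=\eta_0(A,p)>0$ such that, if $\eta\le\eta_0$, the following exist: a spline $\psi$ supported in $B^\circ$ with $|\psi|\le C\eta$, and a solution of $f''=-(h^\circ+\psi)^2f'$ on $B$ with*
$$f(x_\pm)=y_\pm,\qquad f'(x_\pm)=y'_\pm,\qquad |f-\bar f|+\tau|f'-\bar f'|\le C\eta\tau^2 .$$

*Proof.* Let $\phi_1$ and $\phi_2$ be the sums of the B-splines supported in the fourth and in the sixth ninth of $B$. Then $0\le\phi_j\le1$ and $\int\phi_j\ge\tau/9-(p+2)\delta\ge\tau/18$.

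For $s\in\mathbb R^2$ with $|s|\le1$, put $\psi_s=s_1\phi_1+s_2\phi_2$. Let $f_s$ solve the equation with $\psi=\psi_s$ and data $(y_-,y'_-)$ at $x_-$. Then
$$\log\frac{f_s'(x)}{\bar f'(x)}=-2\int_{x_-}^x\bar h\psi_s+O\{(\eta+|s|^2)\tau\}.$$
Exponentiating and then integrating gives
$$f_s'(x)-\bar f'(x)=-2\bar f'(x)\int_{x_-}^x\bar h\psi_s+O\{(\eta+|s|^2)\tau\},$$
$$f_s(x)-\bar f(x)=-2\int_{x_-}^x\{\bar f(x)-\bar f\}\,\bar h\psi_s+O\{(\eta+|s|^2)\tau^2\}.$$
Hence
$$\big(\tau^{-1}\{f_s'(x_+)-y'_+\},\ \tau^{-2}\{f_s(x_+)-y_+\}\big)=\Lambda s+R(s),$$
where $R$ is continuous and $|R(s)|\le C(\eta+|s|^2)$.

The $j$th column of $\Lambda$ is $-2\tau^{-1}(\int\bar h\phi_j)\,(\bar f'(x_+),\pi_j)$, where $\pi_j$ is a weighted average of $\{\bar f(x_+)-\bar f\}/\tau$ over the support of $\phi_j$. The two supports are at least $\tau/9$ apart, so $\pi_1-\pi_2\ge1/(9A)$ and $\|\Lambda^{-1}\|\le C$.

For a large constant $C'$ and small $\eta$, the map $s\mapsto-\Lambda^{-1}R(s)$ sends the ball $|s|\le C'\eta$ into itself. A fixed point, which exists by Brouwer's theorem, gives $\psi$ and $f$. The displayed expansions give the bound. ∎

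We now construct a deterministic reference function. Cut $I$ into blocks of between $L_0$ and $2L_0$ cells. Apply Lemma 1 on each block, with $\bar f=f_0$, the end data of $f_0$, and $h^\circ$ a best approximation to $h_0$. The pieces join to give $f_*\in\mathcal G$, generated by a spline $h_*$, such that on $I$
$$|h_*-h_0|\le C\varepsilon_K,\qquad |f_*-f_0|+\delta|f_*'-f_0'|\le C\delta^2\varepsilon_K. \tag{A.1}$$
In particular $h_*,f_*'\in[2/A,A/2]$.

For $f\in\mathcal G$ write $d=f-f_*$. Then
$$d''+h_*^2d'=-(h^2-h_*^2)f',\qquad d''\le-f_*''\le C. \tag{A.2}$$

**Lemma 2.** *(i) Any function $d$ with $d''\le c$ on $[x-s,x+s]$ in the sense of distributions, where $c\ge0$, satisfies*
$$|d(x)|+s|d'(x\pm)|\le C\big(cs^2+s^{-1/2}\|d\|_{L^2[x-s,x+s]}\big).$$
*(ii) If $f\in\mathcal G$, then on every cell $J\subset I$,*
$$|d|+\delta|d'|+\delta^2|d''|+\delta^2|h^2-h_*^2|\le C\delta^{-1/2}\|d\|_{L^2(J)}.$$

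*Proof.* (i) After subtracting a parabola and rescaling, we may take $d$ concave on $[-1,1]$ and $x=0$. Each of the intervals $[-1,-\frac34]$, $[-\frac12,-\frac14]$, $[\frac14,\frac12]$ and $[\frac34,1]$ contains a point where $|d|\le2\|d\|_{L^2}$. Between the two inner points, $d'$ lies between the slopes of the two outer chords. This bounds $d'$ there, and hence $d(0)$.

(ii) On $J=[x_-,x_+]$, the function $w=h^2-h_*^2$ is a polynomial of degree at most $2p$. Multiply the equation in (A.2) by $\chi=\delta^{-4}(x-x_-)^2(x_+-x)^2w$ and integrate by parts. Equivalence of norms on polynomials and Markov's inequality give
$$\delta\sup_Jw^2\le C\int_Jwf'\chi=C\Big|\int_Jd\,\{\chi''-(h_*^2\chi)'\}\Big|\le C\delta^{-3/2}\|d\|_{L^2(J)}\sup_J|w|.$$
This is the bound for $w$. Next, $|d''|\le C(|w|+|d'|)$ by (A.2). Combine this with the interpolation inequality
$$\sup_J(|d|+\delta|d'|)\le C\big(\delta^{-1/2}\|d\|_{L^2(J)}+\delta^2\sup_J|d''|\big),$$
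and absorb the term $\delta^2\sup_J|d'|$ on the left. ∎

**Lemma 3.** *There is a constant $C$ with the following property. Let $N\ge C$, let $J\subset I$ be an interval of length $r\ge N\delta$, and let $f_1,f_2\in\mathcal G$ satisfy*
$$E=\int_J(d_1^2+d_2^2)<\kappa^2r^5N^{-4}.$$
*Then some $f\in\mathcal G$ equals $f_1$ to the left of $J$, equals $f_2$ to the right of $J$, and satisfies*
$$\int_J(d^2-d_1^2-d_2^2)_+\le CE/N.$$

*Proof.* We first join $f_1$ to $f_2$ inside a block $B$ of length $\tau\ge L\delta$ on which
$$E_B=\int_B(d_1^2+d_2^2)\le\epsilon_0\tau^5.$$
The integer $L\ge4L_0$ and the number $\epsilon_0\le4^{-5}$ are chosen below.

Let $B'=[x_-,x_+]$ be the union of the cells in the middle half of $B$. Its length is at least $\tau/4$. Define a spline $h^\circ$ by its B-spline coefficients. Use those of $h_1$ for B-splines that are nonzero somewhere left of $x_-$, those of $h_2$ for B-splines that are nonzero somewhere right of $x_+$, and those of $h_*$ for the rest.

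Then $h^\circ=h_1$ left of $B'$ and $h^\circ=h_2$ right of $B'$. On $B'$ we have $h^\circ=h_*$, except on the first $p$ and last $p$ cells. There $|h^\circ-h_*|\le C\xi$, where $\xi$ is the larger of $\sup|h_1-h_*|$ over the first cell of $B'$ and $\sup|h_2-h_*|$ over the last. Therefore
$$\int_{B'}|h^{\circ2}-h_*^2|\le C\delta(\xi+\xi^2). \tag{A.3}$$

*A general block.* Lemma 2(i) with $s=\epsilon_0^{1/5}\tau$ gives $|d_i|\le C\epsilon_0^{2/5}\tau^2$ and $|d_i'|\le C\epsilon_0^{1/5}\tau$ on $B'$. On a cell $[x,x+\delta]\subset B'$ it follows that
$$\delta\sup h_i^2\le C\int_x^{x+\delta}h_i^2=C\log\frac{f_i'(x)}{f_i'(x+\delta)}\le C(\delta+\epsilon_0^{1/5}\tau).$$
So (A.3) is at most $C(L^{-1}+\epsilon_0^{1/5})\tau$.

Choose $L$ large and $\epsilon_0$ small. Lemma 1 then applies on $B'$ with $\bar f=f_*$, the data of $f_1$ at $x_-$ and the data of $f_2$ at $x_+$. Continue its solution by $f_1$ on the left and by $f_2$ on the right. The resulting $f$ is generated by the spline $h^\circ+\psi$. Its derivative is monotone and therefore stays in $[1/A,A]$. Thus $f\in\mathcal G$, and
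$$\int_{B'}d^2\le C\tau^5. \tag{A.4}$$

*A block with $\tau=L\delta$.* Put $\zeta=\delta^{-5/2}E_B^{1/2}\le(\epsilon_0L^5)^{1/2}$. By Lemma 2(ii), on $B$ we have
$$|d_i|\le C\zeta\delta^2,\qquad |d_i'|\le C\zeta\delta,\qquad |h_i^2-h_*^2|\le C\zeta.$$
After decreasing $\epsilon_0$, neither $h_i$ vanishes on $B$. Replacing $h_i$ by $-h_i$ does not change $f_i$, so we may take both positive on $B$. Then $\xi\le C\zeta$. Decreasing $\epsilon_0$ again if necessary, Lemma 1 applies with $\eta=C\zeta$ and gives
$$\int_{B'}d^2\le C\zeta^2\tau^5\le CE_B. \tag{A.5}$$

*Choice of the block.* Put $\tau_1=\{2E/(\epsilon_0r)\}^{1/4}$, and let $\tau$ be the smallest multiple of $\delta$ that is at least $\max(L\delta,\tau_1)$. The hypotheses give $\tau\le Cr/N$. For $N$ large, $J$ therefore contains at least $r/(2\tau)$ nonoverlapping blocks of length $\tau$. One of them has
$$E_B\le2E\tau/r\le\epsilon_0\tau^5.$$
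If $\tau=L\delta$, use (A.5). Otherwise $\tau\le2\tau_1$, and (A.4) is at most $C\tau_1^4\tau$. In both cases $\int_{B'}d^2\le CE\tau/r\le CE/N$. Off $B'$, $d$ equals $d_1$ or $d_2$. ∎

### A.2 The rescaled classes

Let $T_n=\{t:x_n+\ell t\in I\}$. Let $\mathcal C_n$ be the set of functions $u(t)=d(x_n+\ell t)/a_n$ on $T_n$, where $f\in\mathcal G$. Put
$$\gamma_n=\kappa\ell^2/a_n=\max(1,m_n^{-5/2}),\qquad \mu_n=\delta/\ell=\min(1,1/m_n).$$

Call a class $\mathcal C$ of locally Lipschitz functions on an interval $T$ *regular*, with parameter $\gamma\in[1,\infty]$ and constant $C_0\ge1$, if $0\in\mathcal C$ and the following two properties hold.

**(R1)** For $u\in\mathcal C$ and almost every $t$ with $[t-1,t+1]\subset T$,
$$|u(t)|+|u'(t)|\le C_0(1+\|u\|_{L^2[t-1,t+1]}).$$

**(R2)** Let $N\ge C_0$, let $J\subset T$ be an interval of length $r\ge N$, and let $u_1,u_2\in\mathcal C$ satisfy $E=\int_J(u_1^2+u_2^2)<\gamma^2r^5N^{-4}$. Then some $v\in\mathcal C$ equals $u_1$ left of $J$, equals $u_2$ right of $J$, and satisfies
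$$\int_J(v^2-u_1^2-u_2^2)_+\le C_0E/N.$$

The class $\mathcal C_n$ is regular with parameter $\gamma_n$ and a constant $C_0$ that depends only on $A$, $p$ and $\kappa$. Indeed, (R2) is Lemma 3 rescaled. For (R1), use Lemma 2(ii) if $\mu_n=1$, and Lemma 2(i) with $s=\ell$ if $\gamma_n=1$. One of these two cases always holds.

**Lemma 4.** *Let $m_n\to m$.*

*(i) Every sequence $u_n\in\mathcal C_n$ that is locally bounded in $L^2$ has a subsequence converging locally uniformly to a member of $\mathcal U_m$. If $m<\infty$, then $u_n''$ is locally bounded.*

*(ii) Every member of $\mathcal U_m$ is the locally uniform limit of a sequence $u_n\in\mathcal C_n$.*

*(iii) $\mathcal U_m$ is closed under locally uniform convergence, and it is regular with parameter $\gamma$ and constant $C_0$.*

*Proof.* Regard $h_n$, $h_*$ and $f_n'$ as functions of $t$, and put $\omega=h_0(x_0)$. Then $h_*\to\omega$ locally uniformly, and $\kappa=\omega^2f_0'(x_0)$. Whenever $f_n'\to f_0'(x_0)$ locally uniformly, (A.2) reads
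$$u_n''+o(1)\,u_n'=\{1+o(1)\}\,\gamma_n(h_*^2-h_n^2)/\omega^2, \tag{A.6}$$
uniformly on compact sets.

(i) By (R1), $u_n$ and $u_n'$ are locally bounded, so a subsequence converges to some $u$. Since $f_n'=f_*'+(a_n/\ell)u_n'$ and $a_n/\ell\le\kappa\ell\to0$, equation (A.6) applies.

If $m=\infty$, it gives $u_n''\le1+o(1)$, so $u\in\mathcal U_\infty$.

If $m<\infty$, then $\mu_n$ is bounded away from zero, and Lemma 2(ii) shows that $u_n''$ and $\gamma_n(h_n^2-h_*^2)$ are locally bounded. For $0<m<\infty$, the B-spline coefficients of $h_n/\omega$ therefore converge along a further subsequence, and $u''=\gamma(1-q^2)$ for a spline $q$ with knots $\mu\mathbb Z$.

For $m=0$ we have $\gamma_n\to\infty$, so $h_n$ eventually has no zero on any given compact set. Choose its sign so that it is positive there. Then $\gamma_n(h_n-h_*)$ is locally bounded, and a subsequence converges to a spline $q$ of degree $p$ with integer knots. Hence $u''=-2q/\omega$, and $u\in\mathcal U_0$.

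(ii) By a diagonal argument it suffices to approximate $u$ on an interval $[-j,j]$. If $m=\infty$, we may assume that $u$ is smooth with $u''<1$, after mollifying and subtracting a small multiple of $t^2$.

Change only those coefficients of $h_*$ whose B-splines meet $[-j,j]$, as follows.

- If $m=0$, arrange that $h_n=h_*-\omega u''/(2\gamma_n)$ on $[-j,j]$.
- If $0<m<\infty$, use the coefficients of $\omega q$.
- If $m=\infty$, use the values of $\omega(1-u'')^{1/2}$ at the centers of the B-splines.

In each case $\gamma_n(h_*^2-h_n^2)/\omega^2\to u''$ uniformly on $[-j,j]$. Let $f_n$ solve $f_n''=-h_n^2f_n'$, with initial data corresponding to $u_n(0)=u(0)$ and $u_n'(0)=u'(0)$.

The spline $h_n$ is bounded, and it differs from $h_*$ only on an $x$-interval of length $O(\ell)$. So $\log(f_n'/f_*')\to0$ uniformly on $I$, and $f_n\in\mathcal G$ for large $n$. The linear equation (A.6) then gives $u_n\to u$ on $[-j,j]$.

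(iii) By (i) and (ii), $\mathcal U_m$ is the set of limits of sequences $u_n\in\mathcal C_n$, so it is closed. Property (R1) passes to the limit after integration in $t$. For (R2), approximate $u_1$ and $u_2$ by (ii). The strict inequality holds for large $n$, so the approximations can be joined in $\mathcal C_n$. The joined functions are locally bounded in $L^2$, and (i) provides a limit $v$ with the required properties. ∎

Every $m\in[0,\infty]$ arises from a model satisfying Assumptions 1–3. For example, take $f_0(x)=1-e^{-x}$, for which $\varepsilon_K=0$, with a uniform design, standard normal errors and a suitable $K_n$. Hence (iii) holds for every $m$.

### A.3 Local minimizers

Let $\mathcal C$ be regular on $T$. Let $W$ be a right-continuous, locally bounded function on $T$, and let $\nu$ be a measure on $T$. Assume that for some function $\varrho$ with values in $[1/2,2]$,
$$\Big|\nu(J)-\int_J\varrho\Big|\le\Delta\quad\text{for all bounded intervals }J\subset T.$$
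For intervals $J=(s,t]$, set
$$\mathcal E_J(u)=\int_Ju^2d\nu-2\int_Ju\,dW.$$
This is additive over adjacent intervals. For Lipschitz $\phi$, integration by parts gives
$$\Big|\int_J\phi\,d\nu-\int_J\phi\varrho\Big|\le\Delta\Big(|\phi(t)|+\int_J|\phi'|\Big),\qquad \Big|\int_J\phi\,dW\Big|\le\operatorname*{osc}_{[s,t]}W\cdot\Big(|\phi(t)|+\int_J|\phi'|\Big). \tag{A.7}$$

Call $u\in\mathcal C$ a *local minimizer* if $\mathcal E_J(u)\le\mathcal E_J(v)$ whenever $v\in\mathcal C$ equals $u$ outside a bounded interval $J$ whose closure lies in the interior of $T$.

Say that $W$ is *$M$-quiet at $z$ up to $R$* if
$$|W(z+t)-W(z)|\le M(1+|t|)\qquad\text{for }|t|\le R.$$
We omit "up to $R$" when this holds for all $t$.

**Lemma 5.** *For $k\ge6$ there are positive constants $\epsilon_1$, $\Delta_1$ and $C$, depending only on $k$ and $C_0$, with the following property. Let $u$ be a local minimizer, and put $F(r)=\int_{z-r}^{z+r}u^2$. Suppose that $\Delta\le\Delta_1$, that $[z-R,z+R]\subset T$, that $W$ is $M$-quiet at $z$ up to $R$, and that $F(R)\le\epsilon_1\gamma^2R^5$. Then*
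$$F(r)\le C\{(r/R)^kF(R)+(\Delta+M+M^2)r^3\}\qquad\text{for }C(1+M)\le r\le R.$$

*Proof.* Let $C_0\le N\le r\le R/3$, and suppose that
$$F(3r)<\gamma^2r^5N^{-4}. \tag{A.8}$$
Use (R2) to pass from $u$ to $0$ across $[z-2r,z-r]$, and then from $0$ back to $u$ across $[z+r,z+2r]$. The resulting $v\in\mathcal C$ vanishes on $[z-r,z+r]$ and equals $u$ outside $J=(z-2r,z+2r]$. It satisfies $\int(v^2-u^2)_+\le C_0F(3r)/N$. Hence
$$\int_J(u^2-v^2)\varrho\ge\tfrac12F(r)-2C_0F(3r)/N.$$
By (R1),
$$\int_J(u^2+v^2+u'^2+v'^2)\le C\{r+F(3r)\}.$$
Minimality, (A.7) and the Cauchy–Schwarz inequality now give
$$\int_J(u^2-v^2)\varrho\le C\Delta\{r+F(3r)\}+CMr^{3/2}\{r+F(3r)\}^{1/2}.$$
Since $Mr^{3/2}F(3r)^{1/2}\le F(3r)/N+NM^2r^3$, we obtain
$$F(r)\le C(N^{-1}+\Delta)F(3r)+Gr^3,\qquad G=CN(\Delta+M+M^2).$$
Fix $N$ with $2C/N\le3^{-k}$. Put $\Delta_1=1/N$ and $\epsilon_1=(2\cdot3^5N^4)^{-1}$. Then (A.8) implies
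$$F(r)\le3^{-k}F(3r)+Gr^3.$$

Let $r_j=3^{-j}R$ and $r^*=\max\{3N,(3G/\epsilon_1)^{1/2}\}$. We claim that
$$F(r_j)\le3^{-kj}F(R)+2Gr_j^3\qquad\text{whenever }r_j\ge r^*.$$
This is clear for $j=0$. If it holds for $j$, its right side is less than $2\epsilon_1\gamma^2r_j^5=\gamma^2r_{j+1}^5N^{-4}$. So (A.8) holds with $r=r_{j+1}$, and the claim follows for $j+1$ because $54\cdot3^{-k}\le1$.

Finally, $r^*\le C(1+M)$, and intermediate values of $r$ are covered by the monotonicity of $F$. ∎

Suppose that $T=\mathbb R$, that $\nu$ is Lebesgue measure, and that $u$ is a ground state, meaning a local minimizer with the growth condition of Section 3. Let $R\to\infty$ in Lemma 5 along a sequence on which $F(R)/R^5\to0$. If $W$ is $M$-quiet at $z$, this gives
$$\int_{z-r}^{z+r}u^2\le C(M+M^2)r^3\qquad\text{for }r\ge C(1+M). \tag{A.9}$$

**Lemma 6.** *Let $u$ be a local minimizer and $\tilde u\in\mathcal C$. Let $z_-<z_+$ be such that $J_\pm=[z_\pm-2C_0,z_\pm+2C_0]$ are disjoint subintervals of $T$. Suppose that on each of them both $\int(u^2+\tilde u^2)$ and the oscillation of $W$ are at most $\eta<1$. Then*
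$$\mathcal E_{(z_-,z_+]}(u)\le\mathcal E_{(z_-,z_+]}(\tilde u)+C(\eta+\Delta),$$
*where $C$ depends only on $C_0$.*

*Proof.* Apply (R2) with $N=r=C_0$ on $[z_--C_0,z_-]$ and on $[z_+,z_++C_0]$. This gives $v\in\mathcal C$ that equals $\tilde u$ between these two intervals and $u$ beyond them, with $\int_{J_\pm}v^2\le C\eta$. By (R1), the functions $u,u',v,v'$ are bounded by $C$ on the two intervals. By (A.7), the energies of $u$ and $v$ on them are at most $C(\eta+\Delta)$ in absolute value. The result follows from the minimality of $u$ and the additivity of $\mathcal E$. ∎

Let $\Omega$ be the set of continuous paths $W$ with $W(0)=0$ that, for every $\eta>0$, are $\eta$-quiet at infinitely many positive and infinitely many negative integers. Every path in $\Omega$ is $M$-quiet at $0$ for some $M$.

**Lemma 7.** *Brownian motion is $\eta$-quiet at $0$ with positive probability for every $\eta>0$, and it lies in $\Omega$ almost surely. For each $m$, it almost surely has at most one ground state in $\mathcal U_m$.*

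*Proof.* Recall that for $a,b>0$,
$$P\{W(t)>a+bt\text{ for some }t\ge0\}=e^{-2ab}. \tag{A.10}$$
For large $R$, the event that $|W(R+t)-W(R)|\le\eta(R+t)/2$ for all $t\ge0$ therefore has positive probability. So does the independent event $\sup_{[0,R]}|W|\le\eta/2$. The negative half-line is independent and is treated in the same way. This proves the first claim. The second follows from the ergodicity of Brownian increments under integer shifts.

For uniqueness, let $\varphi$ be the indicator of a bounded interval and put $\Psi(t)=\int_0^t\varphi$. If $W$ is $\eta$-quiet at a point far enough from the origin, then $W+s\Psi$ is $2\eta$-quiet there. In particular, $\Omega$ is invariant under adding $s\Psi$.

Let $W\in\Omega$ and $s>0$. Let $u$ be a ground state for $W$, and $\tilde u$ a ground state for $W+s\Psi$. Choose distant $\eta$-quiet points $z_-<0<z_+$ of $W$. By (A.9), the hypotheses of Lemma 6 hold for both paths, with $C\eta$ in place of $\eta$. Writing $\mathcal E$ for the energy on $(z_-,z_+]$ under $W$, we get
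$$\mathcal E(u)\le\mathcal E(\tilde u)+C\eta,\qquad \mathcal E(\tilde u)-2s\!\int\!\tilde u\varphi\le\mathcal E(u)-2s\!\int\! u\varphi+C\eta.$$
Adding these and letting $\eta\to0$ yields $\int\tilde u\varphi\ge\int u\varphi$.

It follows that the sets
$$\Big\{\int u\varphi:\ u\text{ is a ground state for }W+s\Psi\Big\}$$
are ordered in $s$. So at most countably many of them contain two points. Let $\mathcal B$ be the set of paths having two ground states with different values of $\int u\varphi$. We have shown that, for $W\in\Omega$, the path $W+s\Psi$ lies in $\mathcal B$ for at most countably many $s$.

The set $\mathcal B$ is universally measurable. Indeed, consider the pairs $(W,u)$ with $u\in\mathcal U_m$ for which some $v\in\mathcal U_m$ equals $u$ outside $[-j,j]$, has $\int_{-j}^jv^2\le i$, and lowers the energy by at least $1/i$. For given integers $i$ and $j$ these pairs form a closed set, by (R1) and the Arzelà–Ascoli theorem. So the pairs in which $u$ is a ground state for $W$ form a Borel set, and $\mathcal B$ is analytic.

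By Fubini's theorem, $P(W+s\Psi\in\mathcal B)=0$ for almost every $s$. By the Cameron–Martin theorem, $P(W\in\mathcal B)=0$. Letting $\varphi$ range over the indicators of intervals with rational endpoints completes the proof. ∎

### A.4 The estimator

**Lemma 8.** *For every $\epsilon>0$ there is $\lambda_0>0$ such that, if $P(\hat\lambda_n\le\lambda_0)\to1$, then $\sup_I(|\hat f-f_0|+|\hat f'-f_0'|)\le\epsilon$ with probability tending to one.*

*Proof.* Write $\|\cdot\|_n$ for the empirical $L^2$ norm. Let $\Sigma_j$ be the sum of the errors at the $j$ largest design points. Doob's inequality, applied given the design on dyadic ranges of $j$, shows that
$$\Sigma^*=\max_j|\Sigma_j|/\sqrt j=O_p(\sqrt{\log n}).$$
Let $f$ be nonnegative and nondecreasing, with values $y_1\ge\dots\ge y_n$ at the design points. Summation by parts gives
$$\Big|\sum_ie_if(X_i)\Big|\le\Sigma^*\sum_j(\sqrt j-\sqrt{j-1})\,y_j\le\Sigma^*\sqrt{n(1+\log n)}\,\|f\|_n.$$
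Negative parts are handled symmetrically. Hence $|n^{-1}\sum_ie_if(X_i)|\le o_p(1)\|f\|_n$, uniformly over nondecreasing $f$.

Given $\xi>0$, choose $\bar f\in C^2[0,1]$ with $\bar f'>0>\bar f''$ and $|\bar f-f_0|\le\xi$. A Bernstein polynomial of $f_0$ plus a small multiple of $1-e^{-x}$ will do. Put $\bar D=1+\log\{\bar f'(0)/\bar f'(1)\}$.

Approximating $(-\bar f''/\bar f')^{1/2}$ uniformly by splines gives, for large $K$, a member of (1) that is within $2\xi$ of $f_0$ and has penalty at most $\bar D$. Take $\lambda_0=\xi^2/\bar D$. Comparing the values of (2) gives
$$\|\hat f-f_0\|_n^2\le5\xi^2+o_p(1)(1+\|\hat f-f_0\|_n).$$
So $\|\hat f-f_0\|_n\le3\xi$ with probability tending to one.

Let $\zeta>0$ be small, and suppose that $|\hat f-f_0|\ge2\zeta$ at some point within $3r_0$ of $x_0$. By monotonicity, $|\hat f-f_0|\ge\zeta$ on an adjacent interval of length $\zeta/A$. By the Glivenko–Cantelli theorem, with probability tending to one every such interval contains a fraction at least $\rho_0\zeta/(4A)$ of the sample. This is impossible if $9\xi^2<\rho_0\zeta^3/(4A)$.

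Thus $|\hat f-f_0|<2\zeta$ within $3r_0$ of $x_0$. By concavity, comparison with chords of length $\sqrt\zeta$ gives $|\hat f'-f_0'|\le C\sqrt\zeta$ on $I$. Choose $\zeta$ small and then $\xi$ small. ∎

Fix an integer $k\ge6$ with $k>1/\alpha$, so that $n\ell^k\to0$. Take $\epsilon_1$ from Lemma 5. By Lemma 8 and (A.1), we can fix $\lambda_0$ so that, with probability tending to one,
$$\hat f|_I\in\mathcal G,\qquad \int_I(\hat f-f_*)^2\le\epsilon_1\kappa^2r_0^5. \tag{A.11}$$
This is the $\lambda_0$ of Theorem 2. Put
$$\hat u_n(t)=(\hat f-f_*)(x_n+\ell t)/a_n.$$

**Lemma 9.** *Under the hypotheses of Theorem 2, Brownian motion almost surely has a ground state $U_m$ in $\mathcal U_m$. Copies of the samples can be constructed on one probability space so that $\hat u_n\to U_m$ locally uniformly, in probability.*

*Proof. Step 1: local minimality.* Let $t_i=(X_i-x_n)/\ell$. Let $\nu_n$ give mass $1/(n\rho_0\ell)$ to each $t_i\in T_n$. Let $W_n$ be the right-continuous step function with $W_n(0)=0$ and jump $a_n\sigma_0^{-2}\{Y_i-f_*(X_i)\}$ at each $t_i\in T_n$. For $f\in\mathcal G$ with rescaled version $u$,
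$$\sigma_0^{-2}\sum_{X_i\in I}\{Y_i-f(X_i)\}^2=\int u^2d\nu_n-2\int u\,dW_n+\text{terms free of }f.$$

Suppose that (A.11) holds, and that $f\in\mathcal G$ agrees with $\hat f$ near both ends of $I$. On the first cell of $I$, the polynomials $h$ and $\hat h$ have equal squares, so $h=\pm\hat h$ there. The same is true on the last cell.

Continue $h$ on each side of $I$ by $\hat h$, with the matching sign. This gives a spline in $S_K$. Hence $f$, continued by $\hat f$, is a member of (1). By (3) it has the same penalty as $\hat f$. Therefore $\hat u_n$ is a local minimizer in $\mathcal C_n$ for $(\nu_n,W_n)$, whatever the value of $\hat\lambda_n$.

*Step 2: the design and the noise.* Take $\varrho_n(t)=\rho(x_n+\ell t)/\rho_0$, which tends to one locally uniformly. The Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\Delta_n=O_p(n^{-1/2}/\ell)=O_p(n^{-3/10}).$$
Assumption 3 and $\varepsilon_K\to0$ imply $\gamma_n\varepsilon_K\to0$. So by (A.1),
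$$a_n^{-1}\sup_I(|f_*-f_0|+\ell|f_*'-f_0'|)\le C\gamma_n\varepsilon_K\to0. \tag{A.12}$$

Write $\|W\|_*=\sup_t|W(t)|/(1+|t|)$. Let $W_n^e$ be defined like $W_n$, with $e_i$ in place of $Y_i-f_*(X_i)$. By (A.12), $\|W_n-W_n^e\|_*\to0$ in probability.

Given the design, $W_n^e$ has independent centered increments. Its variance function converges in probability to $|t|$. Lindeberg's condition holds by Assumption 1, because $n\ell\to\infty$. Hence $W_n^e$ converges weakly to a two-sided Brownian motion $W$.

Doob's inequality gives $\mathbb E\sup_{|s|\le t}W_n^e(s)^2\le Ct$. Summing over dyadic ranges yields
$$\mathbb E\sup_{|t|\ge j}W_n^e(t)^2/t^2\le C/j.$$
By Skorokhod's representation theorem, we may therefore place copies of the samples and $W$ on one space so that $\|W_n-W\|_*\to0$ in probability.

Every subsequence has a further subsequence along which, almost surely, (A.11) holds eventually, $\Delta_n\to0$ and $\|W_n-W\|_*\to0$. Fix such an outcome at which, in addition, $W\in\Omega$ and $W$ has at most one ground state. The rest of the argument is deterministic.

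*Step 3: local bounds.* Put $R_n=r_0/\ell$. Rescaling (A.11) gives
$$\int_{T_n}\hat u_n^2\le\epsilon_1\gamma_n^2R_n^5=O(n).$$
Also $nR_n^{-k}\to0$. If $W$ is $M$-quiet at $z$, with $M>0$, then $W_n$ is $2M$-quiet at $z$ for large $n$. Lemma 5 now gives
$$\limsup_n\int_{z-r}^{z+r}\hat u_n^2\le C(M+M^2)r^3\qquad\text{for }r\ge C(1+M). \tag{A.13}$$
Take $z=0$. By Lemma 4(i), every subsequence of $\hat u_n$ has a further subsequence that converges to some $u\in\mathcal U_m$, and $\int_{-r}^ru^2=O(r^3)$.

*Step 4: the limit is a ground state.* Let $v\in\mathcal U_m$ equal $u$ outside a bounded interval $J$. By Lemma 4(ii), choose $v_n\in\mathcal C_n$ with $v_n\to v$. For small $\eta$, choose $\eta$-quiet points $z_\pm$ of $W$ far beyond the two ends of $J$.

Near $z_\pm$ we have $v=u$. So (A.13) shows that, for large $n$, the hypotheses of Lemma 6 hold for $\hat u_n$, $v_n$ and $W_n$, with $C\eta$ in place of $\eta$. Thus, on $(z_-,z_+]$ and under $(\nu_n,W_n)$, the energy of $\hat u_n$ exceeds that of $v_n$ by at most $C(\eta+\Delta_n)$.

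On this interval both sequences converge uniformly and have bounded derivatives, by (R1). Their derivatives therefore converge weakly. Together with (A.7) and the uniform convergence of $W_n$, this lets us pass to the limit in both energies. We obtain $\mathcal E_J(u)\le\mathcal E_J(v)+C\eta$, and $\eta$ is arbitrary.

So $u$ is a ground state. Since there is at most one, all subsequential limits coincide, which proves the lemma. ∎

### A.5 Proofs of the theorems

*Proof of Theorem 1.* Uniqueness is Lemma 7. Existence follows from Lemma 9, applied to the example given after Lemma 4.

(a) The matrix $\Gamma$ is a banded Toeplitz matrix with a strictly positive symbol. So $\Gamma^{-1}$ is positive definite, and its entries decay geometrically away from the diagonal. Put
$$u(t)=\sum_{j,k}\Phi(t-j)(\Gamma^{-1})_{jk}\int\Phi(s-k)\,dW(s).$$
This is a centered Gaussian element of $\mathcal U_0$, with variance $V(t)>0$ at $t$. It satisfies
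$$\int u(t)\Phi(t-k)\,dt=\int\Phi(t-k)\,dW(t)\qquad\text{for every }k.$$
A compactly supported member of $\mathcal U_0$ is a finite combination of the $\Phi(\cdot-k)$, so $u$ is a local minimizer. The growth condition follows from $\mathbb E\int_{-r}^ru^2=O(r)$ and Fatou's lemma. Hence $u=U_0$.

(b) By Brownian scaling, the process $Z_1(t)=t^4/24-\int_0^tW$ has a unique invelope $H_1$, and $H_1''$ has the law of $24^{-1/5}H''(24^{-2/5}\,\cdot\,)$. Put $u=t^2/2-H_1''\in\mathcal U_\infty$. Then $u\,dt-dW=(Z_1-H_1)''$ in the sense of distributions.

Let $v\in\mathcal U_\infty$ equal $u$ outside a compact subset of an open bounded interval $J$. Integrating by parts twice,
$$\mathcal E_J(v)-\mathcal E_J(u)\ge2\int_J(v-u)(u\,dt-dW)=2\int_J(Z_1-H_1)\{(dv'-dt)+dH_1'''\}.$$
The right side is nonnegative, because $Z_1\le H_1$, $dv'\le dt$ and $\int_J(Z_1-H_1)\,dH_1'''=0$. So $u$ is a local minimizer.

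It remains to check the growth condition. The process $Z_1(z+\cdot)$ is a copy of $Z_1$ plus a cubic polynomial whose second derivative is $\{(z+t)^2-t^2\}/2$. By the uniqueness of the invelope, $u(z)$ has the law of $u(0)$. (The differentiability requirement at $z$ holds almost surely for almost every $z$, and the equality in law extends to all $z$ by continuity.)

Hence $r^{-2}u(rt)\to0$ in probability for each $t$. Since $r^{-2}u(rt)-t^2/2$ is concave in $t$, the convergence is uniform on $[-1,1]$, in probability. It therefore holds almost surely along a subsequence, which gives the growth condition. Thus $u=U_\infty$.

(c) Let $m>0$. Then $\gamma<\infty$, and $u''\le\gamma$ for every $u\in\mathcal U_m$. Fix $z$. For $s\ge1$ put
$$u^s(t)=s^{-2}u(z+st),\qquad W^s(t)=s^{-3}\{W(z+st)-W(z)\}.$$
The class $\{u^s:u\in\mathcal U_m\}$ is regular, with a constant that does not depend on $s$. Indeed, (R1) follows from Lemma 2(i), and (R2) is preserved by this scaling.

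Both terms of the energy are multiplied by $s^{-5}$, so $U_m^s$ is a ground state for $W^s$ in this class. If $W^s$ is $1$-quiet at $0$, then (A.9) and (R1) give $|U_m(z)|\le Cs^2$. The process $W^s$ has the law of $s^{-5/2}W$, so (A.10) yields
$$P\{|U_m(z)|>Cs^2\}\le4e^{-2s^5},\qquad s\ge1.$$
This is the tail bound.

For the support, fix $y\in\mathbb R$ and put $\Psi_R(t)=y\max\{-R,\min(t-z,R)\}$. For $0<\eta\le1$, consider the event that $W-\Psi_R$ is $\eta$-quiet at $z$. It has positive probability, by Lemma 7 and the Cameron–Martin theorem.

On this event $W$ is $(1+|y|)$-quiet at $z$. So (A.9) gives $\int_{z-R}^{z+R}(U_m-y)^2\le C_yR^3$ for large $R$, where $C_y$ does not depend on $R$ or $\eta$.

The class $\mathcal U_m$ is invariant under adding constants. Hence $U_m-y$ is a local minimizer for the path $W(t)-yt$, which is $\eta$-quiet at $z$ up to $R$. For large $R$, Lemma 5 with $k=6$ gives
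$$\int_{z-r}^{z+r}(U_m-y)^2\le C_yR^{-3}+C\eta$$
for a fixed $r\ge2$. By (R1), $U_m-y$ has a bounded Lipschitz constant on $[z-1,z+1]$. Taking $R$ large and $\eta$ small therefore makes $|U_m(z)-y|$ arbitrarily small on an event of positive probability.

So the support is $\mathbb R$. A nondegenerate law with the tail bound above cannot be normal. ∎

*Proof of Theorem 2.* The convergence of processes follows from Lemma 9 and (A.12). For the second claim, note that $x_0=x_n+\ell\mu_n\theta_n$ and $\mu_n\theta_n\to\mu\theta$. By (A.12), it suffices to show that $\hat u_n'(\mu_n\theta_n)\to U_m'(\mu\theta)$ along the almost surely convergent subsequences of Lemma 9.

If $m<\infty$, then $\hat u_n''$ is locally bounded by Lemma 4(i), so the derivatives converge locally uniformly. If $m=\infty$, then $\mu\theta=0$, and $\hat u_n-Ct^2$ is concave by (A.2). Its limit is almost surely differentiable at $0$, by Theorem 1(b). The derivatives of convergent concave functions converge along any sequence of points that tends to a point where the limit is differentiable.

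Nothing in the argument requires $n$ to run through all the integers. ∎

*Proof of Theorem 3.* Every subsequence has a further subsequence on which $m_n$ converges in $[0,\infty]$ and $\theta_n$ converges in $[0,1]$.

Theorem 2 then gives tightness at the scales $a_n$ and $a_n/\ell_n$, which is (a).

If $K^5/n\to0$, then $m=0$ and eventually $a_n^2=K\sigma_0^2/(n\rho_0)$. Part (b) follows from Theorem 1(a), since $V$ is continuous and positive on $[0,1]$.

If $K^5/n\not\to0$, we can choose the subsequence with $m>0$. By Theorem 1(c), the limit along it is nondegenerate and not normal. The convergence of types theorem rules out a normal limit under any other centering and scaling, which proves (c).

If $K^5/n\to\infty$, then $m=\infty$, $\mu=0$ and eventually $a_n=n^{-2/5}(\sigma_0^4\kappa/\rho_0^2)^{1/5}$. Part (d) follows from Theorem 1(b). ∎
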